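# Fault patterns determine the power of parallel iterative learners

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive inference; Iterative learning; Parallelism; Polling; Inclusion problem; Cover-free families

## Abstract

In the parallel iterative learning of Case and Moelius, several constituent learners exchange conjectures after each datum, and some of them may diverge along the way. We determine when one such architecture can replace another. An architecture is described by its *fault pattern*, the family of sets of constituents that may be stuck simultaneously. Patterns are closed under subsets and contain all singletons, and a learner may leave constituents unused.

For the monotone learners of Case and Moelius, one criterion is included in another exactly when the first pattern order-embeds in the second. Hence the number of constituents needed to replace $n$ constituents, at most $t$ of them stuck at once, is exactly the optimal length of a superimposed code.

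We then formalize the *polling* learners that they asked about. Delays are adversarial, common to all receivers, and absent in infinitely many rounds. Here the exact condition is subreducibility of patterns, and the number of constituents needed is, within a constant factor, the logarithm of the size of the pattern. Polling can lower the number needed for a class from $n$ to $\Theta(\sqrt n\log n)$.

Finally, two constituents of either kind can learn a class that no number of constituents of the other kind can learn.

## 1. Introduction

An iterative learner [19] identifies a language in the sense of Gold [8] while remembering only its latest conjecture. Case and Moelius [2] introduced a parallel version, in which $n$ *constituents* work in rounds. In each round, every constituent receives the current datum and may consult the conjectures of the previous round. A constituent whose computation diverges is *stuck* for that round. It may recover later, for instance by consulting another constituent. The collective succeeds if every constituent eventually settles on a correct conjecture. Case and Moelius proved that $n+1$ constituents can learn more than $n$.

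That theorem does not say when a given collective can be replaced by a smaller one. It also concerns only *monotone* learners, whose results do not depend on timing. Acting on whichever conjecture arrives first is called *polling* in [2, Section 4], where its study is left open. We solve the replacement problem, in terms of fault patterns, for monotone learners and for a model of polling learners.

### 1.1. Fault patterns

A *fault pattern* $\mathcal F$ lists the sets of constituents that may be stuck in the same round, on data from a language to be learned. The main example is $\mathcal F_{n,t}$, which permits any $t$ or fewer of $n$ constituents to be stuck. Describing failures by set families is customary in distributed computing [3]. We write $\mathcal F$-**ParIt** for the resulting criterion. The criterion $n$-**ParIt** of [2] is the case in which every set is permitted.

One way to save constituents is to let each new constituent simulate a group of old ones. It is then stuck whenever a member of its group is stuck. No information is lost if every surviving old constituent belongs to a surviving group. This is the condition behind superimposed codes and cover-free families [10,5]. We show that no other method of replacement by monotone learners does better, even one that abandons the original learner altogether.

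### 1.2. Polling

A polling constituent can see which conjectures have arrived, and when. In our model an adversary chooses the arrival times, and all constituents see the same times, as they would on a broadcast channel. We assume *fairness*: in infinitely many rounds, nothing is delayed. The resulting criterion is $\mathcal F$-**PollIt**.

Polling constituents can agree on the order in which simulated computations finish. They can therefore choose their code during a round. Since a conjecture cannot be withdrawn, each choice restricts the later ones, much as in a write-once memory [15]. The exact condition turns out to be *subreducibility*, a relation between partial orders known from modal logic [6].

### 1.3. Summary of results

Let $\mathcal F$ be a pattern on $n$ constituents, and let $\mathcal G$ be any pattern. The inclusions are as follows.

| | is included in $\mathcal G$-**ParIt** | is included in $\mathcal G$-**PollIt** |
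|---|---|---|
| $\mathcal F$-**ParIt** | iff $\mathcal F$ embeds in $\mathcal G$ (Theorem 9) | never, if $n\ge2$ (Theorem 14) |
| $\mathcal F$-**PollIt** | never, if $n\ge2$ (Theorem 14) | iff $\mathcal G$ subreduces to $\mathcal F$ (Theorem 10) |

The hierarchy theorem of [2] corresponds to the fact that a larger Boolean lattice does not embed in a smaller one. Other instances give large savings. A million monotone constituents, at most one of them stuck at a time, can always be replaced by 23, and sometimes not by 22. For $1\le t\le n/2$, the number of polling constituents needed for $\mathcal F_{n,t}$ is asymptotic to $\log_2\binom nt$ (Theorem 11).

Polling can save almost a square root (Corollary 12). This saving needs the common view of arrival times, but it does not need fairness (Proposition 13).

The upper right entry also bears on the model itself. Case and Moelius motivate their formal definition by a scheme in which each round uses only the current datum and the previous conjectures. Theorem 14 gives a class in 2-**ParIt** that no such scheme can learn, with any number of constituents.

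The closest earlier result is [2, Theorem 17]. Our main witness classes retain its idea of independent computations followed by a datum that selects one of them. Inclusion problems were solved for teams by Pitt and Smith [14], and reduced to finite games for the simultaneous learning of several functions by Kummer and Stephan [12]. Those models do not limit memory. Later work on learners that retain only their last conjecture, such as [9,11], concerns a single learner.

Section 2 fixes notation. Section 3 contains the models and the proofs, and Section 4 lists what remains open.

## 2. Notation and preliminaries

We follow [16] for computability theory. Thus $\varphi_e$ is the $e$th partial computable function, $W_e$ is its domain, and $K$ is the halting set. Put $W_?=\emptyset$. A computable one-to-one function $\mathrm{pad}$, with $W_{\mathrm{pad}(e,d)}=W_e$, lets a conjecture record a finite object $d$. We write $[n]=\{0,\dots,n-1\}$. Logarithms have base 2.

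The letters $\rho,\sigma,\tau$ denote finite sequences of numbers and pauses $\#$. Juxtaposition denotes concatenation. The *content* of a sequence is the set of numbers in it. A *text* for $L$ is an infinite sequence with content $L$.

A *state* on a finite nonempty set $V$ is a tuple $p\in(\mathbb N\cup\{?,\bot\})^V$. Its *stuck set* is $\{i:p_i=\bot\}$, and $p$ is *total* if this set is empty. We write $p\sqsubseteq q$ if each $p_i$ is $\bot$ or $q_i$. The state $p\setminus G$ results from replacing the entries indexed by $G$ with $\bot$. A state is *correct for* $L$ if every entry is a number $e$ with $W_e=L$.

**Definition 1** (Case and Moelius [2, Definition 8]). A *monotone learner* with constituents $V$ is a map $\mathbf M$ from finite sequences to states on $V$ such that (a) and (b) hold.

(a) Each component of $\mathbf M$ is partial computable, with $\bot$ denoting divergence.

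(b) For all $\rho,\sigma,\tau$, if $\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)$, then $\mathbf M(\rho\tau)\sqsubseteq\mathbf M(\sigma\tau)$.

It *identifies* $L$ if, on every text for $L$, its states are eventually constant and correct for $L$. The classes identified by such learners with $V=[n]$ form $n$-**ParIt**.

**Definition 2.** A *pattern* on $[n]$, where $n\ge1$, is a family of subsets of $[n]$ that is closed under subsets and contains all singletons. Its members are *faces*. Let $\mathcal F$ and $\mathcal G$ be patterns.

(a) $\mathcal F$ *embeds in* $\mathcal G$ if some $f:\mathcal F\to\mathcal G$ satisfies $F\subseteq F'\Leftrightarrow f(F)\subseteq f(F')$.

(b) $\mathcal G$ *subreduces to* $\mathcal F$ if there are $\mathcal R\subseteq\mathcal G$ and an inclusion-preserving surjection $h:\mathcal R\to\mathcal F$ with the following *lifting property*. Whenever $G\in\mathcal R$ and $F\subseteq h(G)$, some $G'\in\mathcal R$ satisfies $G'\subseteq G$ and $h(G')=F$.

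An embedding $f$ gives a subreduction, with $\mathcal R=f(\mathcal F)$ and $h=f^{-1}$.

Sets $B_0,\dots,B_{n-1}$ are *$t$-cover-free* if none is contained in the union of at most $t$ others. Let $c(n,t)$ be the least $m$ such that $[m]$ has $n$ such subsets. We use two known bounds.

**Theorem 3.** *Let $1\le t<n$.*

(a) (Sperner [17].) *$c(n,1)$ is the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge n$.*

(b) (Bassalygo; see [4].) *$c(n,t)\ge\min\{n,\binom{t+2}2\}$.*

## 3. Results

We first define the criteria and develop the tools shared by the lower bounds. The two classifications come next, followed by their numerical consequences and the comparison of the two kinds of learner. Throughout, $\mathcal F$ is a pattern on $[n]$ and $\mathcal G$ is a pattern on $[m]$.

**Definition 4.** A *polling learner* with constituents $V$ consists of a total initial state and an oracle program for each $i\in V$.

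(a) A *schedule* is a map $s:V\to\mathbb N$. The *mailbox* of a state $q$ under $s$ maps each time $\theta\in\mathbb N$ to the finite table $q\setminus\{i:s(i)>\theta\}$.

(b) A *round* from $q$ on a datum $x$, under $s$, runs every program on $x$ with this mailbox as its oracle. It ends in the state formed by the outputs, with $\bot$ for programs that do not halt. The round is *prompt* if $s$ is identically zero.

(c) A *run* is a succession of rounds with arbitrary schedules. It starts in the initial state unless another is specified. An infinite run is *fair* if infinitely many of its rounds are prompt.

(d) The learner *identifies* $L$ if every fair run on every text for $L$ is eventually constant and correct for $L$.

A program can wait for a particular entry, wait for the first entry to arrive, or give up after a timeout. We also consider *private schedules*, a variant in which each constituent has its own schedule in each round. Such a round is prompt if all its schedules are zero.

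A monotone learner has one run on each sequence, namely its successive values. We regard all its rounds as prompt, and we start its runs only from states that are values of the learner. By Definition 1(b), the next state depends only on the current state and datum.

**Definition 5.** A learner *$\mathcal F$-identifies* a class $\mathcal L$ if the following hold.

(a) Its constituents form a nonempty subset of $[n]$.

(b) It identifies every $L\in\mathcal L$.

(c) In every finite run on data from a member of $\mathcal L$, all stuck sets belong to $\mathcal F$.

The classes $\mathcal F$-identified by monotone learners form $\mathcal F$-**ParIt**. Those $\mathcal F$-identified by polling learners form $\mathcal F$-**PollIt**.

When $\mathcal F$ contains every subset of $[n]$, the first criterion is $n$-**ParIt**, because unused constituents can duplicate a used one. We then call the second $n$-**PollIt**. In the classification proofs we may assume that a given learner uses all its constituents. Otherwise we restrict its pattern, and any given embedding or subreduction, to the faces made of used constituents.

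Part (a) of the next lemma is the familiar fact that a slow process cannot be distinguished from a failed one [7]. Part (c) is the locking argument of [1].

**Lemma 6.** *The following hold for monotone learners and for polling learners, with common or private schedules.*

(a) *If $q\sqsubseteq q'$ and a run from $q$ on $\tau$ ends in $r$, then some run from $q'$ on $\tau$ ends in a state $r'\sqsupseteq r$.*

(b) *Suppose that runs on $\rho$ and $\rho'$ end in states $q\sqsubseteq q'$. If $T$ is an infinite sequence and the learner identifies the contents of both $\rho T$ and $\rho'T$, then these contents are equal.*

(c) *If the learner identifies $L$, then some run on data from $L$ ends in a state $p$, correct for $L$, that no round on data from $L$ changes.*

**Proof.** (a) For monotone learners this is the definition. For polling learners it suffices to consider one round. The programs that halt inspect their mailboxes at finitely many times. Schedule the additional entries of $q'$ after all those times.

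(b) Continue the first run promptly on $T$. From some point on, it stays in a correct, hence total, state $r$. By (a), the second run can be continued so as to be in $r$ at the same point of $T$. Prompt rounds then keep it there. Thus $r$ is correct for both contents.

(c) Suppose that every finite run on data from $L$ has a continuation on such data that changes the state. Alternate these continuations with prompt rounds presenting a text for $L$. The result is a fair run on a text for $L$ that does not converge, which is impossible. So some finite run has only constant continuations. Completing it to a fair run on a text for $L$ shows that its last state is correct. □ (Lemma 6)

One witness class serves for both classifications. Its data are *programs* and *labels*, coded by disjoint computable sets of numbers. A label is a triple $(k,D_0,D_1)$, where $k\le n$ and $D_0,D_1$ are finite sets of programs. For a set or sequence $D$ of programs, put

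$$\mathrm{pend}(D)=\{k<n:(\exists e\in D)\ \varphi_e(k)\text{ diverges}\},$$

$$\mathrm{mark}(D)=\{k<n:(\exists e\in D)\ \varphi_e(k)\text{ converges to a positive value}\}.$$

A program $e$ is *silent* if $\varphi_e(k)=0$ for all $k<n$. Let $S$ be the set of silent programs. The class $\mathcal L_{\mathcal F}$ consists of $S$ and all sets $D\cup\{(k,D_0,D_1)\}$ such that

$$\mathrm{pend}(D)\in\mathcal F,\qquad k\notin\mathrm{pend}(D),\qquad D=\begin{cases}D_1,&\text{if }k\in\mathrm{mark}(D);\\ D_0,&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 7.** *The class $\mathcal L_{\mathcal F}$ is $\mathcal F$-identified by a polling learner whose results do not depend on schedules. Hence it belongs to both $\mathcal F$-**ParIt** and $\mathcal F$-**PollIt**.*

**Proof.** A constituent records either a bit $b$ or a pair $(z,b)$, where $z=(k,D_0,D_1)$ is a label. It conjectures $S$ in the first case and $D_b\cup\{z\}$ in the second. Initially all record the bit 0. Constituent $i$ acts as follows.

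- On a pause, it waits for its own previous entry and copies it.
- On a program $e$, it waits for its own previous entry. Let $j=i$ if that entry has no label, and let $j$ be the first coordinate of the label otherwise. If $j<n$, it computes $\varphi_e(j)$ and sets its bit to 1 if the value is positive. Nothing else changes.
- On a label $z=(k,D_0,D_1)$ with $k<n$, it waits for constituent $k$, reads that constituent's bit $b$, and records $(z,b)$. If $k=n$, it records $(z,0)$ at once.

On data from $S$, the state never changes. Consider a language satisfying (1). Before the label appears, the stuck set is $\mathrm{pend}$ of the data seen, which is a face not containing $k$. From the label onward nobody is stuck, and every bit says whether $k$ is marked by the data seen. So the learner succeeds.

Since its results do not depend on schedules, it defines a map $\mathbf M$ with partial computable components. This map is monotone by Lemma 6(a). □ (Lemma 7)

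Now consider any learner that $\mathcal G$-identifies $\mathcal L_{\mathcal F}$. Apply Lemma 6(c) to $S$, obtaining a run on a sequence $\sigma$ that ends in $p$. For $G\subseteq[m]$, define $h(G)\subseteq[n]$ by

$$k\in h(G)\iff\begin{array}{l}\text{some run from }p\text{, on a sequence }\tau\text{ of programs with}\\ \mathrm{pend}(\tau)=\emptyset\text{ and }k\in\mathrm{mark}(\tau)\text{, ends in a state}\sqsupseteq p\setminus G.\end{array}\tag{2}$$

Intuitively, $h(G)$ contains the marks that the state $p\setminus G$ fails to rule out. The map $h$ preserves inclusion. Both $p$ and $h$ are finite objects, so they can be built into programs.

**Lemma 8.** *Let $\tau$ be a sequence of programs with $\mathrm{pend}(\tau)\in\mathcal F$ and $\mathrm{mark}(\tau)=\emptyset$. If a run from $p$ on $\tau$ ends in $p\setminus G$, then $G\in\mathcal G$ and $h(G)\subseteq\mathrm{pend}(\tau)$.*

**Proof.** Let $D_0$ be the content of $\sigma\tau$. The language $D_0\cup\{(n,D_0,D_0)\}$ belongs to $\mathcal L_{\mathcal F}$, so $G\in\mathcal G$.

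Suppose that $k\in h(G)-\mathrm{pend}(\tau)$, with witness $\tau'$ in (2). Let $D_1$ be the content of $\sigma\tau'$, and let $z=(k,D_0,D_1)$. Then $D_0\cup\{z\}$ and $D_1\cup\{z\}$ are distinct members of $\mathcal L_{\mathcal F}$. This contradicts Lemma 6(b), with $T=z\#^\omega$. □ (Lemma 8)

**Theorem 9.** *The following are equivalent.*

(a) *$\mathcal F$-**ParIt** $\subseteq\mathcal G$-**ParIt**.*

(b) *$\mathcal L_{\mathcal F}\in\mathcal G$-**ParIt**.*

(c) *$\mathcal F$ embeds in $\mathcal G$.*

*Moreover,* (c) *holds whenever a polling learner $\mathcal G$-identifies $\mathcal L_{\mathcal F}$ under private schedules.*

Lemma 7 shows that (a) implies (b).

**Proof that (b) implies (c), and of the last assertion.** Fix a learner of either stated kind, with $p$ and $h$ as above. Let $Q$ be the finite set of states $q\sqsubseteq p$ reachable from $p$ on sequences of programs. Call a program $x$ *quiet* if every round from $p$ on $x$ ends in a state $\sqsubseteq p$.

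For $q\in Q$, define $\beta_x(q)\sqsubseteq p$ by retaining the entry $p_a$ exactly when some round from $q$ on $x$ gives constituent $a$ that value. We need three observations.

- The relations "$x$ is not quiet" and "$\beta_x(q)_a=p_a$" are computably enumerable in $x$. In the monotone case, use one fixed sequence leading to each $q\in Q$.
- Some single round from $q$ on $x$ ends in a state $\sqsupseteq\beta_x(q)$. In the monotone case there is only one round. With private schedules, choose a suitable schedule for each constituent separately.
- If $x$ is quiet, that round ends exactly in $\beta_x(q)$, and $\beta_x$ is an order-preserving map from $Q$ to $Q$. Both facts follow from Lemma 6(a).

Every silent $y$ is quiet and satisfies $\beta_y(p)=p$.

**Claim 1.** *For each $k<n$ there are a quiet program $x_k$ and a silent program $y_k$ such that:*

(i) *$\mathrm{pend}(x_k)=\{k\}$ and $\mathrm{mark}(x_k)=\emptyset$;*

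(ii) *$\beta_{x_k}(q)\sqsubseteq\beta_{y_k}(q)$ for every $q\in Q$;*

(iii) *the stuck set $G$ of $\beta_{x_k}(p)$ satisfies $k\in h(G)$.*

**Proof of Claim.** The set $Y=\{\beta_y:y\in S\}$ is finite, so it too can be built into a program. By the recursion theorem, there is a program $x$ that returns 0 on arguments other than $k$, and acts as follows on $k$. It enumerates the above information about itself until one of three events occurs.

1. It finds that $x$ is not quiet. Then it returns 0.
2. The part of $\beta_x$ found so far lies pointwise below no member of $Y$. Then it returns 0.
3. The set $G$ of those $a$ for which $\beta_x(p)_a=p_a$ has not yet been found satisfies $k\notin h(G)$. Then it returns 1.

After event 1 or 2, $x$ is silent, which contradicts the event. After event 3, the one-element sequence $x$ witnesses $k\in h(G)$, again a contradiction. So no event occurs. Since $\beta_x$ is eventually found in full, $x_k=x$ has the required properties, for a suitable $y_k$. □ (Claim 1)

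For $F\in\mathcal F$, put $\gamma_k=\beta_{x_k}$ if $k\in F$, and $\gamma_k=\beta_{y_k}$ otherwise. Define $f(F)$ by

$$p\setminus f(F)=(\gamma_{n-1}\circ\cdots\circ\gamma_0)(p).$$

All these maps preserve order, so (ii) shows that $f$ preserves inclusion. The displayed state ends a run from $p$ on a sequence with no marks and with $\mathrm{pend}$ equal to $F$. By Lemma 8, $f(F)\in\mathcal G$ and $h(f(F))\subseteq F$.

For $F=\{k\}$, that run stays at $p$ until $x_k$ is read. It then enters $\beta_{x_k}(p)$ and reads a silent suffix. Append this suffix to a witness for (iii). By Lemma 6(a), the result witnesses $k\in h(f(\{k\}))$.

Since $h$ and $f$ preserve inclusion, it follows that $h(f(F))=F$ for every face $F$. Thus $f(F)\subseteq f(F')$ implies $F\subseteq F'$, and $f$ is an embedding.

**Proof that (c) implies (a).** Given an embedding $f$, put $B_k=f(\{k\})$ and $B(F)=\bigcup_{k\in F}B_k$. For a face $F$ we have $B(F)\subseteq f(F)$. Hence

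$$B(F)\in\mathcal G,\qquad\text{and}\qquad B_k\not\subseteq B(F)\ \text{ for every }k\notin F.\tag{3}$$

We encode a state $q$ on $[n]$ by a state $E(q)$ on $B([n])$. The *group* of $a$ is $\{k:a\in B_k\}$. If some member of this group is stuck in $q$, then $E(q)_a=\bot$. Otherwise $E(q)_a$ is the conjecture of the group's least member, padded with the entries of the whole group.

The map $E$ preserves order and turns a stuck set $F$ into $B(F)$. If the stuck set of $q$ is a face, then (3) shows that every converged entry of $q$ is recorded in $E(q)$. In that case, $E(q)\sqsubseteq E(q')$ implies $q\sqsubseteq q'$.

Let $\mathbf M$ be a monotone learner that $\mathcal F$-identifies $\mathcal L$. Call $\rho$ *admissible* if the stuck sets of $\mathbf M$ on all prefixes of $\rho$ are faces. This condition is computably enumerable, because $\mathcal F$ is closed under subsets. Let $\mathbf M'(\rho)=E(\mathbf M(\rho))$ for admissible $\rho$, and let all components diverge otherwise. The components of $\mathbf M'$ are partial computable. On texts for members of $\mathcal L$, it converges correctly, with stuck sets in $\mathcal G$.

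It remains to check Definition 1(b). Suppose that $\mathbf M'(\rho)\sqsubseteq\mathbf M'(\rho')$. We may assume that $\rho\tau$ is admissible. If every entry of $\mathbf M(\rho)$ is $\bot$, then $[n]\in\mathcal F$ and every sequence is admissible. Otherwise $\mathbf M'(\rho)$ has a converged entry, so $\rho'$ is admissible. In both cases $\mathbf M(\rho)\sqsubseteq\mathbf M(\rho')$. This relation persists along $\tau$. Therefore $\rho'\tau$ is admissible and $\mathbf M'(\rho\tau)\sqsubseteq\mathbf M'(\rho'\tau)$. □ (Theorem 9)

**Theorem 10.** *The following are equivalent.*

(a) *$\mathcal F$-**PollIt** $\subseteq\mathcal G$-**PollIt**.*

(b) *$\mathcal L_{\mathcal F}\in\mathcal G$-**PollIt**.*

(c) *$\mathcal G$ subreduces to $\mathcal F$.*

Again, Lemma 7 shows that (a) implies (b).

**Proof that (b) implies (c).** Take $p$ and $h$ as in (2). Define $\mathcal R$ by recursion on cardinality. A set $G$ belongs to $\mathcal R$ if $G\in\mathcal G$, $h(G)\in\mathcal F$, and, for each $k\in h(G)$, some proper subset $G'\in\mathcal R$ of $G$ has $h(G')=h(G)-\{k\}$. By iteration, $h$ has the lifting property on $\mathcal R$. We must show that it is onto $\mathcal F$.

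Say that $F$ is *available in* $G$ if $F=h(G')$ for some $G'\in\mathcal R$ with $G'\subseteq G$. Suppose that a face $F_0$ is not available in $[m]$.

By the recursion theorem, define a program $x$ through the following process. Set $\varphi_x(k)=0$ for $k\notin F_0$, and simulate the prompt round from $p$ on $x$. Let $F$ be the set of arguments not yet decided. Let $G$ be the set of constituents $a$ that have not yet returned $p_a$. Initially $F=F_0$ and $G=[m]$. At every step, apply the first applicable rule, if there is one.

1. If some constituent $a$ has returned a value other than $p_a$, give all undecided arguments the value 0 and stop.
2. If some $k\in F$ lies outside $h(G)$, set $\varphi_x(k)=1$, give the other undecided arguments the value 0, and stop.
3. If $F-\{k\}$ is not available in $G$ for some $k\in F$, set $\varphi_x(k)=0$ and remove $k$ from $F$.

Throughout, $F$ is not available in $G$. Rule 1 is never applied, since it would make $x$ a silent program that changes $p$. Rule 2 is never applied, since it would make $x$ a witness for $k\in h(G)$.

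So the process runs forever, and $F$ and $G$ reach final values. Then $\mathrm{pend}(x)=F\in\mathcal F$, $\mathrm{mark}(x)=\emptyset$, and the round ends in $p\setminus G$. Lemma 8 gives $G\in\mathcal G$ and $h(G)\subseteq F$. Since rule 2 does not apply, $h(G)=F$. Since rule 3 does not apply, $G\in\mathcal R$. Thus $F$ is available in $G$, a contradiction.

**Proof that (c) implies (a).** Let $(\mathcal R,h)$ be a subreduction, and let the polling learner $\mathbf M$ $\mathcal F$-identify $\mathcal L$.

If $[n]\in\mathcal F$, lifting gives a strict chain of $n+1$ members of $\mathcal R$. Some face of $\mathcal G$ then has at least $n$ elements, and we simply run $\mathbf M$ on $n$ of them.

So assume that $[n]\notin\mathcal F$. Then $[m]\notin\mathcal R$, because $h([m])$ would include every singleton. We may also assume that $h^{-1}(\emptyset)=\{\emptyset\}$, since replacing this fiber by $\{\emptyset\}$ preserves the conditions of Definition 2(b).

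We construct a learner $\mathbf M'$ on $[m]$. Its constituents send *messages* $(r,u)$. Here $r$ is a total state on $[n]$, called the *reference*, and $u$ is a table of outputs of $\mathbf M$. A message is *plain* if $u$ is empty. The message is sent as the conjecture $\mathrm{pad}(r_0,(r,u))$.

From messages with a common reference $r$, we decode values for $k<n$ by two rules.

- (D1) If some table has an entry for $k$, decode that entry.
- (D2) If, for some $G\in\mathcal R$ with $k\notin h(G)$, every constituent outside $G$ has sent a plain message, decode $r_k$.

A state of $\mathbf M'$ *represents* $q$ if its stuck set lies in $\mathcal R$, its messages have a common reference, and the rules yield exactly the converged entries of $q$. Initially all messages are plain, and the reference is the initial state of $\mathbf M$.

Suppose that the current state represents $q$. Additional messages never cancel a decoded value. So decoding the mailbox at each time gives a mailbox of $q$ under some schedule. If the actual round is prompt, that schedule can be taken to be zero.

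All constituents execute the same deterministic procedure, as in state machine replication [13]. Each halts when the procedure assigns it a message.

1. Wait for a message, and read its reference $r$. One arrives, because $[m]\notin\mathcal R$.
2. Dovetail the programs of $\mathbf M$ on the current datum and the decoded mailbox, so that they halt one at a time. Let $F$ be the set of programs still running. Continue until $F\in\mathcal F$.
3. Form $r'$ by overwriting $r$, first with the entries decoded at time 0, and then with the outputs obtained so far. Choose $G\in\mathcal R$ with $h(G)=F$. Give each constituent outside $G$ the plain message with reference $r'$.
4. Continue the simulation. Whenever some $k\in F$ halts, choose $G'\in\mathcal R$ with $G'\subseteq G$ and $h(G')=F-\{k\}$. Give each constituent in the nonempty set $G-G'$ the message $(r',u)$. Here $u$ is empty if all outputs so far agree with $r'$, and lists all outputs so far otherwise. Replace $(F,G)$ by $(F-\{k\},G')$.

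Let $q^+$ be the result of the simulated round. On data from a member of $\mathcal L$, its stuck set is a face, so step 2 ends. The new stuck set of $\mathbf M'$ is the final value of $G$, which lies in $\mathcal R\subseteq\mathcal G$.

We check that the new state represents $q^+$. Let $(F^*,G^*)$ be the last value of $(F,G)$ at which all outputs so far agreed with $r'$. The plain messages come exactly from the constituents outside $G^*$. Any $G$ used in (D2) therefore includes $G^*$, so $h(G)\supseteq F^*$. Moreover, $G^*$ itself can be used. Thus (D2) yields exactly the entries outside $F^*$, and these agree with $q^+$. All remaining outputs are supplied by (D1), which yields only correct entries.

Consequently, a fair run of $\mathbf M'$ on a text for $L\in\mathcal L$ represents a fair run of $\mathbf M$. The latter converges to a state $p$ correct for $L$. In the next prompt round, step 3 makes the reference equal to $p$. From then on the reference stays $p$, all messages are plain, and every round ends with $F=G=\emptyset$. So $\mathbf M'$ converges to a state correct for $L$. □ (Theorem 10)

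Let $\mathrm{par}(\mathcal F)$ be the least $m$ with $\mathcal F$-**ParIt** $\subseteq m$-**ParIt**. Define $\mathrm{poll}(\mathcal F)$ in the same way for **PollIt**. By Theorems 9 and 10, these are also the least numbers of constituents that suffice to learn $\mathcal L_{\mathcal F}$. The first is the 2-dimension [18] of the partial order $\mathcal F$.

**Theorem 11.** *Let $H=\log|\mathcal F|$. The following hold, with absolute implied constants.*

(a) *$H\le\mathrm{poll}(\mathcal F)\le 2H+O(\log(H+1))$.*

(b) *$\mathrm{poll}(\mathcal F)\le\mathrm{par}(\mathcal F)=O(H^2)$.*

(c) *If $1\le t<n$, then $\mathrm{par}(\mathcal F_{n,t})=c(n,t)$.*

(d) *If $1\le t\le n/2$ and $\ell=\log\binom nt$, then $\ell\le\mathrm{poll}(\mathcal F_{n,t})\le\ell+O(\log(\ell+1))$.*

**Proof of (a) and (d).** The lower bounds hold because a subreduction is surjective.

For the upper bounds, suppose that every face lies in one of the sets $T_1,\dots,T_J$, each of size at most $d$. Choose an antichain $A_1,\dots,A_J$ of subsets of $[w]$. Since $\binom w{\lfloor w/2\rfloor}\ge2^w/(w+1)$, we can take $w\le\log J+O(\log(2+\log J))$. Add $d$ further points, and fix an injection $\iota_j$ of each $T_j$ into these points. Put

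$$h\big(A_j\cup\iota_j(F)\big)=F\qquad(F\in\mathcal F,\ F\subseteq T_j).$$

Sets with different indices $j$ are incomparable, so this defines a subreduction. Hence $\mathrm{poll}(\mathcal F)\le w+d$.

For (a), let the $T_j$ be the maximal faces. Then $J\le2^H$. Also $d\le H$, because every subset of a face is a face.

For (d), choose sets of size $d=2t$ independently and uniformly at random. Each contains a given $t$-set with probability $\pi=\binom{2t}t/\binom nt$. By the union bound, some choice of $J=\lfloor\pi^{-1}\ln\binom nt\rfloor+1$ sets covers all $t$-sets. Since $\binom{2t}t\ge4^t/(2t+1)$ and $t\le\ell$, we have $\log J\le\ell-2t+O(\log(\ell+1))$. The bound follows.

**Proof of (b) and (c).** Sets $B_k$ satisfying (3) for all faces give the embedding $F\mapsto B(F)$, and every embedding gives such sets. For $\mathcal F_{n,t}$, the requirement is exactly that they be $t$-cover-free. This proves (c).

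The first inequality in (b) holds because embeddings give subreductions. For the second, let $d\le H$ be the largest size of a face. Put each $a<m$ into each $B_k$ independently, with probability $1/(d+1)$. For a face $F$ and $k\notin F$, a given $a$ lies in $B_k-B(F)$ with probability at least $1/(3(d+1))$. There are at most $n|\mathcal F|\le2^{2H}$ pairs $(F,k)$. So (3) holds for all of them with positive probability, for some $m=O((d+1)H)$. □ (Theorem 11)

The next corollary shows that the quadratic bound is tight up to logarithmic factors.

**Corollary 12.** *For large $n$ and $t=\lceil\sqrt{2n}\rceil$, the least number of constituents that suffices to learn $\mathcal L_{\mathcal F_{n,t}}$ is $n$ for monotone learners, $n$ for polling under private schedules, and $\Theta(\sqrt n\log n)$ for polling under common schedules.*

**Proof of Corollary.** Theorem 3(b) gives $c(n,t)=n$. Apply Lemma 7 and Theorems 9–11. □ (Corollary 12)

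The simulation in Theorem 10 used fairness only to bring the reference up to date. The next result recovers the saving of Corollary 12 without it. The result applies to the learner of Lemma 7, which succeeds under all schedules.

**Proposition 13.** *Let $1\le t<n$ and $\binom w{\lfloor w/2\rfloor}\ge n$. Suppose that a polling learner with $n$ constituents $\mathcal F_{n,t}$-identifies $\mathcal L$, and converges correctly on unfair runs as well. Then some polling learner with at most $tw$ constituents identifies $\mathcal L$ on all runs, fair or not.*

**Proof.** Since $w\ge2$, we may assume that $2t<n$. Fix an antichain of *codewords* $A_0,\dots,A_{n-1}\subseteq[w]$. Arrange the new constituents in $t$ *slots*, each a copy of $[w]$. Messages are as in Theorem 10, except that they conjecture the set of numbers lying in $W_{r_k}$ for more than half of the indices $k$.

A state $q$ is now represented by a common reference $r$ and distinct *owners* in $[n]$, one for each slot. Every non-owner $k$ has $q_k=r_k$. In the slot owned by $k$, the constituents in $A_k$ send plain messages. The others in that slot are stuck if $q_k=\bot$, send plain messages if $q_k=r_k$, and report $q_k$ otherwise. Initially all messages are plain, with the old initial state as reference.

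In each round, scan the mailbox until both of the following hold.

- In each slot, the plain senders seen either properly include a codeword or form a codeword $A_k$. In the latter case, the slot *claims* $k$.
- No two slots claim the same index.

These conditions hold at the latest when all messages have arrived. If $q_k\ne r_k$, then $k$ owns a slot, and that slot claims it. So every unclaimed $k$ can be decoded as $r_k$.

Decode a claimed $k$ when a message from outside $A_k$ appears in the claiming slot. If this message is a report, it gives $q_k$. If it is plain, then the whole slot is plain. In that case $q_k=r_k$, since otherwise a second slot would claim $k$. If no such message appears, then $q_k=\bot$. This provides a mailbox of $q$.

Simulate the old learner with this mailbox until exactly $t$ programs remain running. Overwrite $r$ with the outputs so far. Make the remaining programs the new owners, giving each claimed one the slot that claimed it. In the slot of each owner $k$, send the messages from $A_k$ at once, and send the others when $k$ halts. The new state represents the result of the simulated round.

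On a text for $L\in\mathcal L$, the simulated run converges to a correct state $p$. Thereafter an entry $r_k$ can change only to $p_k$, so $r$ stabilizes. From then on, each $k$ with $r_k\ne p_k$ is always an owner and is always claimed by its own slot. It therefore keeps that slot. All other slots are entirely plain, so the state is eventually constant and total. At most $t<n/2$ entries of $r$ differ from $p$, so the majority conjecture is correct. □ (Proposition 13)

It remains to compare the two kinds of learner.

**Theorem 14.** *If $n\ge2$, then the following hold.*

(a) *Some class in $\mathcal F$-**PollIt** belongs to no $m$-**ParIt**.*

(b) *Some class in $\mathcal F$-**ParIt** belongs to no $m$-**PollIt**.*

*In both cases, two constituents suffice, with at most one stuck at a time.*

**Proof of (a).** The data are pairs in $\{0,1\}\times\mathbb N$, and labels $(D,x)$ with $D$ a finite set of pairs. The class consists of $L_0=\{0,1\}\times K$ and all sets

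$$D\cup\{(i,x),(D,x)\},\qquad D\subseteq L_0\text{ finite},\quad x\notin K,\quad i\in\{0,1\}.$$

Both constituents start with a fixed index $c$ for $L_0$. A constituent that records $(z,i)$, where $z=(D,x)$, conjectures $D\cup\{(i,x),z\}$.

On a label $z$, each constituent waits for the first entry to arrive, breaking ties by index. Say that it comes from constituent $j$. If the entry is $c$, the constituent records $(z,1-j)$. Otherwise it copies the entry.

On other data, each constituent waits for its own entry and copies it, with two exceptions. If constituent $i$ holds $c$ and reads $(i,y)$, it first waits for $y$ to enter $K$. If a constituent has recorded the label $z=(D,x)$ and reads $(i,x)$, it records $(z,i)$.

This learner identifies $L_0$. In any other language of the class, if $(i,x)$ precedes the label, then exactly constituent $i$ is stuck when the label arrives. The poll therefore reveals $i$. If $(i,x)$ follows the label, it is read directly. So the class is in $\mathcal F$-**PollIt**.

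Suppose that a monotone learner $\mathbf M$ identifies the class. Apply Lemma 6(c) to $L_0$, obtaining $\sigma$ and $p=\mathbf M(\sigma)$. For $x\in K$, we have $\mathbf M(\sigma(i,x))=p$ for both $i$.

For $x\notin K$, we cannot have $\mathbf M(\sigma(i,x))\sqsubseteq p$ for both $i$. Otherwise, with $z=(\mathrm{content}(\sigma),x)$,

$$\mathbf M(\sigma(i,x)z\#^j)\sqsubseteq\mathbf M(\sigma z\#^j)\qquad(i=0,1).$$

For large $j$ the two left sides are total, hence equal, although they are correct for different languages.

Thus $x\notin K$ exactly when, for some $i$, some component of $\mathbf M(\sigma(i,x))$ converges to a value different from its value in $p$. This makes the complement of $K$ computably enumerable, a contradiction.

**Proof of (b).** Let $\mathbf N_0,\mathbf N_1,\dots$ be an effective list of all polling learners, of all sizes. For each $e$, reserve a separate computable supply of data. It consists of *candidates* $x_0,x_1,\dots$ and labels $(i,D)$, where $D$ is a finite set of these candidates.

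A construction given below *opens* the candidates in order. It may later give an open candidate a verdict, either *cleared* or *flagged*. It opens $x_{i+1}$ only after clearing $x_i$, and it opens and clears $x_0$ at the outset. Hence at most one opened candidate is never cleared. Such a candidate is either flagged or *hanging*, meaning that it never receives a verdict.

Let $C$ be the set of cleared candidates. For each $e$, the class $\mathcal L$ contains the following languages, where $D\subseteq C$ is finite:

- $C$;
- $D\cup\{x_i,(i,D)\}$, whenever $x_i$ is cleared or hanging;
- $D\cup\{x,(i,D)\}$, whenever $x_i$ is cleared and $x$ is flagged.

*A monotone learner for $\mathcal L$.* On sequences with empty content, $\mathbf M$ outputs $(?,?)$. On other sequences, both constituents diverge unless all data belong to one $e$ and at most one distinct label occurs. They then wait until every candidate in the sequence has been opened. If a label $(i,D)$ occurs, they also wait until $x_i$ has been opened. There are now two cases.

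- If there is no label, both conjecture $C$. Constituent 1 records $e$. Constituent 0 waits for verdicts on all candidates in the sequence, and records $e$ and whether one is flagged.
- If the label is $z=(i,D)$, both wait for verdicts on the candidates $x_j$ in the sequence with $j>i$. They record $z$ and whether one of these is flagged. If none is, they conjecture $D\cup\{x_i,z\}$. If $x$ is flagged, they conjecture $D\cup\{x,z\}$.

This learner converges correctly on all three kinds of language. On their data, only constituent 0 can be stuck.

To check monotonicity, suppose that $\mathbf M(\rho)\sqsubseteq\mathbf M(\rho')$. The state $(\bot,\bot)$ persists under extension, and the case of empty content is immediate. In the remaining cases, $\rho$ and $\rho'$ belong to the same $e$ and have the same label, if any.

If they have a label $(i,D)$, neither contains a hanging candidate beyond $x_i$, and they agree on whether they contain a flagged one beyond $x_i$. Hence $\mathbf M(\rho\tau)=\mathbf M(\rho'\tau)$.

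If they have no label, then either they contain the same uncleared candidates, or only $\rho$ contains the hanging one. Once $e$ is determined, cleared candidates do not affect the output. Omitting a hanging candidate can only turn divergence into convergence. Hence $\mathbf M(\rho\tau)\sqsubseteq\mathbf M(\rho'\tau)$.

*The construction for $e$.* For $\mathbf N_e$, the relation "some run from $q$ on $\tau$ ends in a state $\sqsupseteq r$" is computably enumerable in $\tau$ and the finite tables $q,r$. Indeed, by Lemma 6(a) it suffices to search for a succession of tables, each below the result of some round from its predecessor. This makes the following searches effective.

The construction maintains a sequence $\sigma$, initially empty, and a run of $\mathbf N_e$ on it.

1. Search for a continuation of the run that reads all candidates cleared so far, then some pauses, and ends in a total state $p$. Extend $\sigma$ and the run accordingly. Put $D=\mathrm{content}(\sigma)$.

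2. Open the next candidate $x_i$. Simulate the prompt round from $p$ on $x_i$, and act on whichever of the following is found first.

   (α) Some constituent $a$ returns a value other than $p_a$. Clear $x_i$, append $x_i$ to $\sigma$ and this round to the run, and go to step 1.

   (β) For some set $G_i$, the round ends in a state $\sqsupseteq p\setminus G_i$, and some run from $p\setminus G_i$ on a sequence $(i,D)\#^l$ ends in a total state. If $G_i=G_j$ for an earlier $j$ treated since the last visit to step 1, flag $x_i$ and stop. Otherwise clear $x_i$ and repeat step 2, keeping $\sigma$, $p$ and $D$.

Suppose that $\mathbf N_e$ identifies $\mathcal L$. Every search in step 1 succeeds. Otherwise the candidates cleared so far make up $C$, and $\mathbf N_e$ fails on $C$.

Every search in step 2 also succeeds. Otherwise $x_i$ is hanging, and the round ends in some state $p\setminus G$. The language $D\cup\{x_i,(i,D)\}$ then belongs to $\mathcal L$. Its identification makes (β) true with $G_i=G$.

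Step 1 is visited only finitely often. Otherwise we obtain a fair run on a text for $C$ with infinitely many changes of state. There are only finitely many possible sets $G_i$, so the construction eventually flags some $x_i$, with $G_i=G_j$ for a cleared $x_j$.

Put $z=(j,D)$, and take the exponent $l$ found for $j$. By Lemma 6(a), there are runs on $\sigma x_jz\#^l$ and on $\sigma x_iz\#^l$ that end in the same total state. But $D\cup\{x_j,z\}$ and $D\cup\{x_i,z\}$ are distinct members of $\mathcal L$. This contradicts Lemma 6(b), with $T=\#^\omega$. □ (Theorem 14)

## 4. Conclusion

For the models studied here, inclusion between criteria of the same kind is a finite, decidable question about fault patterns. Monotone learners are governed by embeddings, and polling learners by subreductions. The first relation leads to superimposed codes. The second allows the counting bound $\log|\mathcal F|$ to be met within a constant factor.

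Theorem 14(b) shows that, with two or more constituents, Definition 1 allows more than computable round-by-round updating does. The hierarchy of [2] holds under either reading, since the learner of Lemma 7 has an explicit update rule.

Three questions are left open.

- What is the exact inclusion condition for polling learners that must succeed on unfair runs? Subreducibility remains necessary, by Lemma 7 and Theorem 10.
- Under private schedules, is an embedding sufficient for inclusion? It is necessary, by Lemma 7 and Theorem 9.
- Does Theorem 14(a) extend to a single polling constituent?
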